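# Tight Additive Margin Bounds for Convex Combinations of Parameterized Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of learning a convex combination of kernels from a possibly infinite family. Suppose the family has pseudo-dimension at most $p$ and is bounded by $R^2$. We show that, at fixed confidence, the estimation error from $m$ examples at margin $\gamma\le R$ is

$$\mathcal O\left(\sqrt{\frac{(R/\gamma)^2+p\,(R/\gamma)^{2-2/p}}{m}}\right)$$

with an absolute constant. For every $p$ and $\gamma$ we give a family with a matching lower bound. Earlier bounds contain the product $p(R/\gamma)^2$. Our result has that order when $\ln(R/\gamma)=\mathcal O(p)$, and falls to the order of a single kernel once $(R/\gamma)^2\ge p^p$. We also prove an additive bound for all power series with nonnegative coefficients of fixed sum in $p$ base kernels bounded by one. Its kernel term is $2^{p+o(p)}$, which is optimal up to the $o(p)$. The term drops to $2^{\tilde{\mathcal O}(\sqrt p)}$ when the base kernels take nonnegative values.

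## 1 INTRODUCTION

A central question about multiple kernel learning (MKL) (Lanckriet et al., 2004) is whether the cost of choosing the kernel adds to the margin term $R^2/\gamma^2$ or multiplies it. Srebro and Ben-David (2006) proved that it adds, up to logarithmic factors, when one kernel is selected from a family of finite pseudo-dimension. For convex combinations of finitely many kernels, Cortes et al. (2010) gave a bound in which the logarithm of their number multiplies the margin term.

Hussain and Shawe-Taylor (2011) proposed to treat the unit ball of each feature space as a class of weak learners, and announced a bound in which that logarithm is additive. The proof was later corrected, and the corrected bound is multiplicative (Hussain et al., 2011). Their paper ends by asking for bounds that cover parameterized classes of kernels and non-linear combinations.

Convex combinations of parameterized kernels (Argyriou et al., 2005) are outside the scope of the existing additive theory. Their pseudo-dimension is usually infinite, already for mixtures of Gaussian kernels of different widths. The best general bounds we know come from Rademacher chaos complexity (Ying and Campbell, 2009; Lei and Ding, 2014), and they multiply the margin term by the pseudo-dimension of the base family. Recent sharp margin bounds concern a single kernel (Larsen and Schalburg, 2025a) or votes of binary classifiers (Larsen and Schalburg, 2025b; Høgsgaard, 2026).

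This paper gives the exact worst-case order for convex combinations from a family of finite pseudo-dimension. It also gives an additive bound for non-linear combinations. Section 2 describes the results and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds for parameterized families, Section 6 treats non-linear combinations, and Section 7 concludes.

## 2 OUR CONTRIBUTION

For an integer $p\ge1$ and $0<\gamma\le R$, let

$$\Gamma=(R/\gamma)^2+p\,(R/\gamma)^{2-2/p}.$$

Our main result (Theorems 6 and 7) is that the worst-case estimation error for convex combinations from a family of pseudo-dimension at most $p$ is of order $\sqrt{\Gamma/m}$, at constant confidence and for $m\ge\Gamma$. No logarithmic factors are hidden. Since $\Gamma\le 2R^2/\gamma^2+p^p$, this gives a fully additive bound. The lower bound shows that the kernel term of any fully additive bound must be $p^{p-o(p)}$.

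The first term of $\Gamma$ is the cost of one support vector machine. The second resembles the cost of boosting one VC class. Convex hulls of VC classes have entropy exponent at most $2-2/(p+1)$ (Ball and Pajor, 1990; van der Vaart and Wellner, 1996), and this exponent appears in the analysis of boosting (Koltchinskii and Panchenko, 2002; Alon et al., 2021). Those results require polynomial covering numbers, which the unit ball of even one kernel need not have. We show that replacing each weak learner by an entire kernel ball costs only one additional $R^2/\gamma^2$ in the worst case.

Our second result (Theorem 9) keeps the constant of the classical single-kernel bound $2R/(\gamma\sqrt m)$. For any $\theta\in(0,1]$, the estimation error is at most $(2+\theta)R/(\gamma\sqrt m)$ plus a term that does not involve the margin. This holds for the families above. It also holds for non-linear combinations of $p$ bounded base kernels, of unlimited degree, with nonnegative coefficients of fixed sum. Theorem 11 shows that the resulting kernel term $2^{p+o(p)}$ has the optimal exponent.

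## 3 PRELIMINARIES

Let $\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. For a kernel $\kappa$ with feature map $\phi$, and a family $\mathcal K$ of kernels, put

$$\mathcal F_\kappa=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\},\qquad \mathcal F_{\mathcal K}=\bigcup_{\kappa\in\mathcal K}\mathcal F_\kappa .$$

The family is *bounded by* $R^2$ if $\kappa(x,x)\le R^2$ for all $\kappa$ and $x$. We write $\mathcal K_{\rm con}$ for the pointwise closure of the convex hull of $\mathcal K$, which includes continuous mixtures. The true error, empirical margin error and one-sided estimation error are

$$\mathrm{err}(f)=\Pr\{yf(x)\le0\},\qquad \widehat{\mathrm{err}}^\gamma(f)=\frac1m\sum_{i=1}^m\mathbb I(y_if(x_i)<\gamma),\qquad \mathrm{est}^\gamma(f)=\mathrm{err}(f)-\widehat{\mathrm{err}}^\gamma(f).$$

**Definition 1** (Srebro and Ben-David, 2006). *Pairs $(x_1,x_1'),\dots,(x_t,x_t')$ are pseudo-shattered by $\mathcal K$ if there are thresholds $b_1,\dots,b_t$ such that $(\mathbb I(\kappa(x_i,x_i')\ge b_i))_{i\le t}$ takes all $2^t$ values as $\kappa$ ranges over $\mathcal K$. The pseudo-dimension of $\mathcal K$ is the largest such $t$.*

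We make the usual measurability assumptions. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. By rescaling, we take $R=1$ in all proofs.

On a fixed sample we identify functions with vectors in $\mathbb R^m$ and kernels with $m\times m$ matrices. Let $\mu$ be the uniform measure on $\{1,\dots,m\}$. Double bars denote the Euclidean or spectral norm, and $\mathbb B$ is the Euclidean unit ball. Single bars with a subscript denote normalized norms:

$$|v|_q=\Big(\frac1m\sum_i|v_i|^q\Big)^{1/q},\quad |K|_1=\frac1{m^2}\sum_{i,i'}|K_{ii'}|,\quad |M|_{\rm op}=\frac{\|M\|}{\sqrt m},\quad |M|_{\rm F}=\Big(\frac1m\sum_{i,i'}M_{ii'}^2\Big)^{1/2}.$$

Multiplication by $1_S$ sets the coordinates, or rows, outside $S$ to zero.

If $K=\Phi\Phi^\top$, then $\mathcal F_K=\Phi\mathbb B$, a set with support function $u\mapsto\sqrt{u^\top Ku}$. On every sample,

$$\mathrm{conv}\,\mathcal F_{\mathcal K}\subseteq\mathcal F_{\mathcal K_{\rm con}}\subseteq\overline{\mathrm{conv}}\,\mathcal F_{\mathcal K}.\tag{1}$$

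The first inclusion follows by concatenating weighted feature maps, and the second by comparing support functions. For positive semidefinite matrices we will use the inequality (Bhatia, 1997, Theorem X.1.1)

$$\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}.\tag{2}$$

**Definition 2** (width). *For independent uniform signs $\sigma_i$, the width of a bounded set $T\subset\mathbb R^m$ is*

$$\omega(T)=\frac1{\sqrt m}\,\mathbb E\sup_{v\in T}\sum_{i=1}^m\sigma_iv_i .$$

The empirical Rademacher complexity of $T$ is $2\omega(T)/\sqrt m$. Width is additive under sums of sets and is unchanged by translation or by taking convex hulls. Applying an $\ell$-Lipschitz map to each coordinate multiplies it by at most $\ell$. Also, $\omega(M\mathbb B)\le|M|_{\rm F}$.

## 4 ADDITIVE MARGIN BOUND FOR PARAMETERIZED FAMILIES

We will partition $\mathcal F_{\mathcal K}$ into a controlled number of pieces of small width, and then pay additively for the weights that a convex combination gives to the pieces. We begin with four known results.

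**Theorem 1** (Bartlett and Mendelson, 2002; in this form, Hussain et al., 2011). *Let $\mathcal G$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$, the expectation of every $g\in\mathcal G$ exceeds its sample mean by at most*

$$\frac{2\omega(\mathcal G)}{\sqrt m}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

**Theorem 2** (Maurer et al., 2014). *If all vectors in $T_1,\dots,T_N$ satisfy $|v|_2\le\rho$, then*

$$\omega\Big(\bigcup_aT_a\Big)\le\max_a\omega(T_a)+C\rho\sqrt{\ln N}.$$

**Theorem 3** (Krahmer et al., 2014). *Let $\mathcal M$ be a set of $m\times m$ matrices with $|M|_{\rm op}\le\rho$, and let $\mathcal N(u)$ be its covering number at scale $u$ in $|\cdot|_{\rm op}$. Then*

$$\omega\Big(\bigcup_{M\in\mathcal M}M\mathbb B\Big)\le\sup_{M\in\mathcal M}|M|_{\rm F}+C\int_0^\rho\sqrt{\ln(2\mathcal N(u))}\,du .$$

This is their Theorem 1.4 applied to the matrices $\pm M^\top$, followed by Dudley's bound and Jensen's inequality.

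**Theorem 4** (Haussler, 1995). *Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $p$, where $p\ge1$. For every probability measure $\nu$ and $0<\epsilon\le1$, each $\epsilon$-separated subset in $L_1(\nu)$ has at most $e(p+1)(4e/\epsilon)^p\le(60/\epsilon)^p$ elements.*

The first lemma uses the union argument of Hussain and Shawe-Taylor (2011). We apply it after composing with the loss, so the logarithm is not divided by the margin.

**Lemma 1.** *Suppose that, on every sample, the convex hull of every finite subset of $\mathcal F_{\mathcal K}$ is covered by at most $N$ sets of width at most $W$. Then with probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfies*

$$\mathrm{est}^\gamma(f)\le\frac{2W}{\gamma\sqrt m}+C\sqrt{\frac{\ln N}{m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Proof.* The loss $\min\{1,(1-yf(x)/\gamma)_+\}$ is $1/\gamma$-Lipschitz and lies between $\mathbb I(yf(x)\le0)$ and $\mathbb I(yf(x)<\gamma)$. It maps each covering set to a subset of $[0,1]^m$ of width at most $W/\gamma$. By Theorem 2, the union of the images has width at most $W/\gamma+C\sqrt{\ln N}$. There are finitely many sign vectors and the loss is continuous, so by (1) the same bound holds for the loss class of $\mathcal F_{\mathcal K_{\rm con}}$. Apply Theorem 1. □

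For $\tau\ge0$ let $[v]_\tau=|(|v|-\tau)_+|_2$, where the inner operations act on coordinates. This measures the part of $v$ above height $\tau$. It is nonincreasing in $\tau$, and

$$[u+v]_{\tau+\tau'}\le[u]_\tau+[v]_{\tau'},\qquad |1_Sv|_2\le\tau\sqrt{\mu(S)}+[v]_\tau.\tag{3}$$

Call $(K,f)$ and $(K',f')$ *$(\tau,\epsilon)$-close* if $|K-K'|_1\le\epsilon$ and $[f-f']_\tau^2\le\epsilon$.

The next lemma gives the sharp exponent. Deriving covers from mistake bounds is an idea used by Zhang (2002). Here we run a perceptron at decreasing step sizes, and compare kernels in a measure determined by its updates.

**Lemma 2.** *Let $\mathcal K$ be bounded by $1$ and have pseudo-dimension at most $p$. Let $\Theta$ be any set of pairs $(K,f)$ with $K\in\mathcal K$ and $f\in\mathcal F_K$. For $0<\epsilon\le\tau^2\le1$, there is a subset of $\Theta$ of size at most*

$$(C/\epsilon)^p\exp\big(C\tau^{-2}\ln(e\tau^2/\epsilon)\big)$$

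*that contains a $(\tau,\epsilon)$-close pair for every member of $\Theta$. For a single kernel, the factor $(C/\epsilon)^p$ can be omitted.*

*Proof.* It suffices to bound the size of a finite set $\Theta'\subseteq\Theta$ in which no two pairs are close, because a maximal such set is a cover.

Let $t_l=2^{-l}$, let $q$ be the least integer with $3t_q\le\tau$, and let $n=\lceil288/\epsilon\rceil$. Then $9/\tau^2\le4^q<36/\tau^2\le n$. For $1\le l\le q$ and $1\le s\le n$, draw an index $i_{l,s}$ from $\mu$. For each $l$, draw $s_l$ uniformly from $\{1,\dots,n\}$. All draws are independent.

Given $(K,f)\in\Theta'$, write $K_{ii'}=\langle\phi_i,\phi_{i'}\rangle$ and $f_i=\langle w,\phi_i\rangle$ with $\|w\|\le1$. Start from $v=0$ and process the steps $(l,s)$ in lexicographic order. At step $(l,s)$, put $i=i_{l,s}$. If $|\langle w-v,\phi_i\rangle|>t_l$, let $a_{l,s}=\pm t_l$ have the sign of $\langle w-v,\phi_i\rangle$. Otherwise let $a_{l,s}=0$. Then add $a_{l,s}\phi_i$ to $v$. Each step lowers $\|w-v\|^2$ by at least $a_{l,s}^2$, so

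$$\sum_{l,s}a_{l,s}^2\le1.\tag{4}$$

Let $h_l$ be the vector $(\langle v,\phi_i\rangle)_i$ just before step $(l,s_l)$. Each index is independent of the earlier ones, so

$$\mathbb E\sum_lt_l^2\,\mu\{|f-h_l|>t_l\}=\frac1n\,\mathbb E\sum_{l,s}a_{l,s}^2\le\frac1n .$$

Call the pair *good* if the sum on the left is at most $2/n$. By Markov's inequality we can fix draws for which at least half of $\Theta'$ is good.

Consider good pairs $(K,f)$ and $(K',f')$ with the same array $a$. On pairs of indices define the measure

$$\nu=\mu\times\mu+\sum_{l,s}a_{l,s}^2\,\delta_{i_{l,s}}\times\mu,$$

whose total mass is between $1$ and $2$. Suppose that $\Delta=|f_i-f_i'|>\tau$ at a coordinate $i$. Since $\Delta\le2$, some $l\in\{1,\dots,q\}$ satisfies $3t_l<\Delta\le6t_l$. At that coordinate, one of $|f-h_l|$, $|f'-h_l'|$ and $|h_l-h_l'|$ exceeds $t_l$. Hence, in every coordinate,

$$(|f-f'|-\tau)_+^2\le36\sum_l\Big(t_l^2\,\mathbb I(|f-h_l|>t_l)+t_l^2\,\mathbb I(|f'-h_l'|>t_l)+t_l|h_l-h_l'|\Big).$$

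An update made at level $l'$ enters $h_l$ only if $l\ge l'$, and $\sum_{l\ge l'}t_l\le2t_{l'}$. Therefore

$$\sum_lt_l|h_l-h_l'|_1\le2\|K-K'\|_{L_1(\nu)},\qquad\text{and so}\qquad [f-f']_\tau^2\le\frac{144}n+72\|K-K'\|_{L_1(\nu)}.$$

The two pairs would be close if $\|K-K'\|_{L_1(\nu)}\le\epsilon/144$. By Theorem 4, at most $(C/\epsilon)^p$ good pairs share an array. For a single kernel, at most one does.

By (4), level $l$ of an array has at most $4^l$ nonzero entries. The logarithm of the number of arrays is therefore at most

$$\sum_{l=1}^q4^l\ln(2en/4^l)\le C\tau^{-2}\ln(e\tau^2/\epsilon).\qquad□$$

We also need to choose nearby feature maps for nearby kernels.

**Lemma 3.** *Let $K=\Phi\Phi^\top$ with $\Phi$ square, and let $K'$ be positive semidefinite with $|K-K'|_1\le\epsilon$, where $\epsilon>0$. There are a square $\Phi'$ with $K'=\Phi'\Phi'^\top$ and a positive vector $e$ with $|e|_1\le2\epsilon$ such that*

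$$\Phi'-\Phi=\mathrm{diag}(e)^{1/2}\,U,\qquad|U|_{\rm op}\le1.$$

*Proof.* Put $e_i=\epsilon+\frac1m\sum_{i'}|K_{ii'}-K'_{ii'}|$ and $E=\mathrm{diag}(e)$. From $2|u_iu_{i'}|\le u_i^2+u_{i'}^2$ we get $|u^\top(K-K')u|\le m\,u^\top Eu$. Thus $A=E^{-1/2}KE^{-1/2}$ and $A'=E^{-1/2}K'E^{-1/2}$ satisfy $\|A-A'\|\le m$. Write $E^{-1/2}\Phi=A^{1/2}O$ with $O$ orthogonal, set $\Phi'=E^{1/2}A'^{1/2}O$, and apply (2). □

We can now prove the partition theorem.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal K$ be bounded by $1$ and have pseudo-dimension at most $p$, where $p\ge1$, and let $L\ge1$. On any sample, every finite subset of $\mathcal F_{\mathcal K}$ can be partitioned into at most $L^pe^{C_0(p+L)}$ pieces, each of width at most $C(1+\sqrt{p/L})$.*

*Proof.* Choose a kernel for each vector of the finite subset, and let $\Theta$ be the resulting set of pairs. Put

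$$\tau=L^{-1/2},\qquad\beta_j=64^{-j},\qquad\epsilon_j=\tau^2\beta_j^2 .$$

*Step 1: a forest of covers.* Let $\Theta_j$ be the cover from Lemma 2 with parameters $(2^{-j}\tau,\epsilon_j)$. Its size satisfies

$$N_j\le L^p\exp\big(C(p+L)16^j\big).$$

For some $J\ge1$ we have $\Theta_J=\Theta$. Form a forest with levels $\Theta_0,\dots,\Theta_J$ by giving each node of level $j+1$ a $(2^{-j}\tau,\epsilon_j)$-close parent in level $j$. Discard nodes with no descendant in level $J$.

List the leaves so that the descendants of every node form a consecutive block. Cut the list after every block of level $0$. For each $j\ge1$, also cut it after every $M_j$-th block of level $j$, where $M_j=\lceil2^jN_j/L^p\rceil$. This makes at most $N_0+L^p$ intervals. The leaves of an interval share one root. At level $j\ge1$ they have at most $M_j\le\exp(C(p+L)16^j)$ ancestors.

*Step 2: feature maps.* Give each root the feature matrix $K^{1/2}$. Give every other node a feature matrix by applying Lemma 3 to it and its parent.

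Fix a leaf $(K,f)$. Let $\Phi_j$ and $f^{(j)}$ be the feature matrix and function of its ancestor at level $j$, and choose $w\in\mathbb B$ with $f=\Phi_Jw$. The increments

$$D_j=\Phi_{j+1}-\Phi_j=\mathrm{diag}(e^{(j)})^{1/2}U_j$$

have rows of norm at most $2$. Let $I_j=\{i:e^{(j)}_i>\tau^2\beta_j\}$. Then

$$\mu(I_j)\le2\beta_j,\qquad|1_{I_j^c}D_j|_{\rm op}\le\tau8^{-j}.\tag{5}$$

By Cauchy–Schwarz, $|D_jw|_1\le\sqrt{2\epsilon_j}$. Hence $d_j=f-\Phi_jw=\sum_{l\ge j}D_lw$ satisfies $|d_j|_1\le2\tau\beta_j$.

*Step 3: removing large coordinates.* For each node of level $j<J$, fix a cover of the unit ball of its kernel, using Lemma 2 with parameters $(\tau,\epsilon_j)$. It has at most $\exp(CL(j+1))$ members. For our leaf, choose $g_j$ from the cover of its level-$j$ ancestor so that $[\Phi_jw-g_j]_\tau\le\tau\beta_j$.

Summing along the path with (3) gives $[f-f^{(j)}]_{2\tau}\le2\tau\beta_j$. So $v_j=f^{(j)}-g_j$ satisfies

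$$[d_j-v_j]_{3\tau}\le3\tau\beta_j .$$

Let $o_j$ equal $v_j$ where $|v_j|>5\tau$ and equal zero elsewhere. On the support of $o_j$, either $|d_j|>\tau$ or $|d_j-v_j|>4\tau$. That support therefore has measure at most $2\beta_j+9\beta_j^2\le11\beta_j$. Put $o_J=0$ and $r_j=d_j-o_j$. Then $r_J=0$ and $[r_j]_{8\tau}\le3\tau\beta_j$.

For $j<J$, let $S_j$ be the union of $I_j$ and the supports of $o_j$ and $o_{j+1}$. Then $\mu(S_j)\le14\beta_j$, and $r_j-r_{j+1}=D_jw$ outside $S_j$. Define

$$z_j=1_{S_j}(r_j-r_{j+1})=1_{S_j}(D_jw-o_j+o_{j+1}),\qquad\Psi=\sum_{j<J}1_{S_j^c}D_j .$$

By (3),

$$|z_j|_2\le16\tau\sqrt{14\beta_j}+4\tau\beta_j\le C\tau8^{-j}.\tag{6}$$

Since $f=\Phi_0w+o_0+r_0$, telescoping gives

$$f=o_0+\Phi_0w+\Psi w+\sum_{j<J}z_j.\tag{7}$$

*Step 4: the pieces and their widths.* Split each interval according to the value of $g_0$. These are the pieces, and there are at most $L^pe^{C_0(p+L)}$ of them. Fix one piece. We bound the width of each term in (7) as the leaf ranges over it. Both $o_0$ and $\Phi_0$ are constant on the piece, so the first two terms contribute at most $1$.

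Let the *$j$-th label* of a leaf consist of its ancestor at level $j+1$ and the vectors $g_l$ with $l\le\min(j+1,J-1)$. On the piece, this label takes at most $e^{H_j}$ values, where $H_j=C(p+L)16^j$. It determines $D_l$, $S_l$, $o_l$ and $o_{l+1}$ for all $l\le j$.

For a fixed $j$-th label, $z_j$ lies in a translate of $1_{S_j}D_j\mathbb B$, which has width at most $2\sqrt{14\beta_j}$. By Theorem 2 and (6), the last term of (7) contributes at most

$$\sum_j\Big(2\sqrt{14\beta_j}+C\tau8^{-j}\sqrt{H_j}\Big)\le C\big(1+\tau\sqrt{p+L}\big).$$

It remains to treat $\Psi w$. Writing $\Psi=\Phi_J-\Phi_0-\sum_j1_{S_j}D_j$ shows that $|\Psi|_{\rm F}\le C$. By (5), $|\Psi|_{\rm op}\le2\tau$, and two matrices $\Psi$ with the same $j$-th label are within $\tau8^{-j}$ in $|\cdot|_{\rm op}$. The last label determines $\Psi$. So $\mathcal N(\tau8^{-j})\le e^{H_j}$ for every $j\ge0$. By Theorem 3, this term contributes at most

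$$C+C\sum_{j\ge0}\tau8^{-j}\sqrt{1+H_j}\le C\big(1+\tau\sqrt{p+L}\big).$$

Finally, $\tau\sqrt{p+L}\le1+\sqrt{p/L}$. □

The generalization bound follows.

**Theorem 6.** *Fix $0<\gamma\le R$ and $\delta\in(0,1)$. Let $\mathcal K$ be bounded by $R^2$ and have pseudo-dimension at most $p$, where $p\ge1$. With probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfies*

$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+C\sqrt{\frac{(R/\gamma)^2+p\,(R/\gamma)^{2-2/p}}{m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Proof.* Suppose first that $\gamma^{-2/p}<e^{2C_0}$. Theorem 5 with $L=1$ and Theorem 2 show that every finite subset of $\mathcal F_{\mathcal K}$ has width at most $C\sqrt p$. Lemma 1 with $N=1$ gives the claim, because $p\gamma^{-2}\le Cp\gamma^{-2+2/p}$ in this case.

Otherwise take $L=\min\{p,\,e^{-2C_0}\gamma^{-2/p}\}\ge1$. Theorem 5 partitions any finite subset into pieces $F_1,\dots,F_k$ with

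$$k\le(e^{2C_0}L)^p\le\gamma^{-2}.$$

A point of the convex hull has the form $\sum_a\eta_af_a$, where $f_a\in\mathrm{conv}\,F_a$ and $\eta$ is a probability vector. With $n_a=\lceil k\eta_a\rceil$, this point belongs to

$$\sum_{a=1}^k\frac{n_a}{k}\,\mathrm{conv}(F_a\cup\{0\}).$$

Since $\sum_an_a\le2k$, there are at most $\binom{3k}{k}\le8^k$ such sets. By Theorem 2, adjoining $0$ to a piece raises its width by at most $C$. So each of these sets has width at most

$$C\big(1+\sqrt{p/L}\big)\le C\sqrt{1+p\gamma^{2/p}}.$$

Apply Lemma 1 with $\ln N\le\gamma^{-2}\ln8$. □

Ignoring any logarithmic factors, the chaos bounds have order $\sqrt{p(R/\gamma)^2/m}$. Theorem 6 replaces the factor $p$ by $1+p(\gamma/R)^{2/p}$. This gains more than a constant only when $\ln(R/\gamma)$ is large compared with $p$. The next section shows that no bound in terms of the pseudo-dimension can gain sooner.

## 5 MATCHING LOWER BOUND

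**Definition 3.** *A class $\mathcal F$ shatters $n$ points at margin $\gamma$ if its restriction to them contains $\{-\gamma,\gamma\}^n$.*

We use the following standard consequence of shattering.

**Lemma 4.** *If $\mathcal F$ shatters $n\ge1$ points at margin $\gamma$, then for every $m$ there is a distribution such that, with probability at least $1/16$, some $f\in\mathcal F$ has*

$$\mathrm{est}^\gamma(f)\ge\tfrac18\sqrt{\min(1,n/m)}.$$

*Proof.* By discarding points, assume $n\le m$. Draw inputs uniformly from the $n$ points, with independent uniform labels. Let $Y_i$ be the sum of the labels seen at point $i$. Then $\mathbb EY_i^2=m/n$ and $\mathbb EY_i^4\le4(m/n)^2$, so Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{m/n}$.

A function equal to $\gamma$ times a majority label at each point has estimation error $Z=\frac1{2m}\sum_i|Y_i|$. We have $\mathbb EZ\ge\frac14\sqrt{n/m}$ and $\mathbb EZ^2\le n/(4m)$. The Paley–Zygmund inequality completes the proof. □

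Our construction is a random polytope, in the manner of Litvak et al. (2005), and uses the blocking argument of Montgomery-Smith (1990). Making the vertices sparse keeps the pseudo-dimension of the associated kernels small.

**Theorem 7.** *For every integer $p\ge1$ and every $0<\gamma\le R$, there is a family $\mathcal K$, bounded by $R^2$ and of pseudo-dimension at most $p$, such that $\mathcal F_{\mathcal K_{\rm con}}$ shatters at least $c\,\Gamma$ points at margin $\gamma$.*

*Proof.* The identity kernel shatters $\lfloor\gamma^{-2}\rfloor$ points. This suffices if $p$ is below any fixed constant or if $\gamma^{-2/p}>p/27$. The kernels $hh^\top$ with $h\in\{\pm1\}^p$ have pseudo-dimension at most $p$ and shatter $p$ points, which suffices if $\gamma>324^{-2}$. We may therefore assume that $p$ is large, $\gamma^{-2/p}\le p/27$ and $\gamma\le324^{-2}$. Put

$$q=\lceil26\gamma^{-2/p}\rceil,\qquad b=\lfloor(12q\gamma)^{-2}\rfloor,\qquad n=pqb,\qquad N=\lfloor(q/2)^p\rfloor .$$

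Then $q\le p$ and $b\ge1$, and

$$cp\gamma^{-2+2/p}\le n\le p\gamma^{-2}\le p^{p+1}.$$

In the present range this gives $n\ge c\,\Gamma$.

Draw $N$ independent vectors $h\in\{0,\pm1\}^n$. Their coordinates are independent and equal each of $+1$ and $-1$ with probability $1/(2q)$. Let $\mathcal K$ consist of the kernels $hh^\top$ on $\{1,\dots,n\}$. We show that each of the two required properties fails with probability less than $1/2$.

*Shattering.* Fix $u$ with $\sum_i|u_i|=1$, and let $S$ be the support of one random $h$. The variable $\sum_{i\in S}|u_i|$ lies in $[0,1]$ and has mean $1/q$. So it is at least $1/(2q)$ with probability at least $1/(2q)$. Also $\Pr\{|S|>2pb\}\le e^{-pb/3}\le1/(4q)$. Hence, with probability at least $1/(4q)$,

$$\sum_{i\in S}|u_i|\ge\frac1{2q}\qquad\text{and}\qquad|S|\le2pb .$$

Given such an $S$, divide it into $p$ blocks of size at most $2b$. By Paley–Zygmund and symmetry, the sum of $u_ih_i$ over a block is at least half the Euclidean norm of $u$ on that block with probability at least $3/32$. If this happens in every block, then

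$$\langle u,h\rangle\ge\frac1{4q\sqrt{2b}}\ge2\gamma .$$

Thus $\Pr\{\langle u,h\rangle\ge2\gamma\}\ge(3/32)^p/(4q)\ge12^{-p}$.

The unit sphere of $\ell_1^n$ has a $\gamma$-net of size at most $(3/\gamma)^n$. The probability that some net point has inner product below $2\gamma$ with all $N$ vectors is at most

$$\exp\big(n\ln(3/\gamma)-12^{-p}N\big)\le\exp\Big(\gamma^{-2}\big(p^3-\tfrac12(13/12)^p\big)\Big)<\tfrac12 .$$

Outside this event, $\max_h\langle u,h\rangle\ge\gamma\sum_i|u_i|$ for every $u$. By separation, the convex hull of the vectors $h$ contains $[-\gamma,\gamma]^n$. By (1), so does $\mathcal F_{\mathcal K_{\rm con}}$.

*Pseudo-dimension.* Suppose that $p+1$ pairs are pseudo-shattered. The threshold of each pair separates one value, $+1$ or $-1$, from the rest of $\{0,\pm1\}$. Say that $h$ *marks* the pair $(i,i')$ if $h_ih_{i'}$ equals that value.

View the pairs as edges of a multigraph. Suppose an edge lies on a cycle of length at least two, or is a loop that meets another edge. Then marking all the other edges determines its value, which contradicts pseudo-shattering. So every component is a tree or an isolated loop, and any $s$ of the pairs involve at least $s$ points.

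Now fix $p+1$ pairs with this last property, together with their marked values. There are $\binom{p+1}2$ patterns that mark exactly $p-1$ pairs. A random $h$ realizes a given one with probability at most $q^{-(p-1)}$, and different patterns need different vectors. Since $Nq^{-(p-1)}\le q2^{-p}\le2^{-p/2}$, all these patterns occur with probability at most $2^{-p^2(p+1)/4}$. There are at most $(2n^2)^{p+1}$ choices of pairs and values. The pseudo-dimension therefore exceeds $p$ with probability at most

$$\big(2p^{2p+2}\,2^{-p^2/4}\big)^{p+1}<\tfrac12.\qquad□$$

Theorem 7 and Lemma 4 show that the complexity term of Theorem 6 is optimal up to an absolute constant. The obstruction applies to every learning algorithm. For $\epsilon,\delta<1/64$, reaching error within $\epsilon$ of the best true margin error with probability $1-\delta$ requires $c\,\Gamma/\epsilon^2$ examples in the worst case. This follows by applying the VC lower bound (Anthony and Bartlett, 1999, Theorem 5.2) to the shattered set.

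The theorem also determines the price of a fully additive bound. Suppose that $AR^2/\gamma^2+\Lambda$ bounds the size of every shattered set, for all margins and all families of pseudo-dimension at most $p$. For fixed $A>0$ and large $p$, take $R^2/\gamma^2=(cp/(2A))^p$, with $c$ from Theorem 7. This gives $\Lambda\ge A(cp/(2A))^p=p^{p-o(p)}$.

## 6 ADDITIVE BOUND FOR NON-LINEAR COMBINATIONS

Given base kernels $\kappa_1,\dots,\kappa_p$ bounded by $1$, define

$$\mathcal K_{\rm non}=\Big\{\sum_{a\in\{0,1,2,\dots\}^p}c_a\prod_{j=1}^p\kappa_j^{a_j}\ :\ c_a\ge0,\ \sum_ac_a=R^2\Big\}.$$

Up to normalization, this includes polynomial combinations with nonnegative coefficients (Cortes et al., 2009). It also includes sums of products over subsets of the base kernels, as in Bach (2009). We will use the following approximation result.

**Theorem 8** (Buhrman et al., 1999). *For $0<\epsilon\le1/3$ there is a multilinear polynomial of degree at most $C\sqrt{p\ln(1/\epsilon)}$ that is within $\epsilon$ of $z_1\cdots z_p$ on $\{0,1\}^p$.*

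The difference is multilinear, so the approximation holds on all of $[0,1]^p$.

To keep the single-kernel constant, we remove a subspace outside which every kernel is small.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\theta\in(0,1]$, $p,k\ge1$ and $\rho=c_1\theta^2/p$. Let $\mathcal K$ be bounded by $1$, and suppose that on every sample:*

*(i) for each $\epsilon\in(0,1]$, $\mathcal K$ contains an $\epsilon$-cover in $|\cdot|_1$ of size at most $(60p/\epsilon)^p$;*

*(ii) some subspace $V$ of dimension at most $k$ satisfies $u^\top Ku\le m\rho^2\|u\|^2$ for all $u\perp V$ and $K\in\mathcal K$.*

*Then with probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfies*

$$\mathrm{est}^\gamma(f)\le\frac{2+\theta}{\gamma\sqrt m}+C\sqrt{\frac{k\ln(3k/\rho)}{m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Proof.* Comparing the spectral norm with the Frobenius norm gives

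$$\|K-K'\|\le m\sqrt{2|K-K'|_1}.\tag{8}$$

Let $P$ be the orthogonal projection onto $V^\perp$. The matrices $M=PK^{1/2}$ satisfy $|M|_{\rm F}\le1$ and $|M|_{\rm op}\le\rho$. By (2), (8) and (i), they have covering numbers $\mathcal N(u)\le(120p/u^4)^p$. Since $p\le1/\rho$, Theorem 3 gives

$$\omega(P\mathcal F_{\mathcal K})\le1+C\rho\sqrt{p\ln(e/\rho)}\le1+C\sqrt{p\rho}.$$

Cover the $|\cdot|_2$ unit ball of $V$ by at most $(3\sqrt k/\rho)^k$ balls in $V$ of radius $\rho/\sqrt k$. Each has width at most $\rho$. Their sums with $P(\mathrm{conv}\,\mathcal F_{\mathcal K})$ cover $\mathrm{conv}\,\mathcal F_{\mathcal K}$. Each sum has width at most $1+\rho+C\sqrt{p\rho}$, which is at most $1+\theta/2$ when $c_1$ is small enough. Apply Lemma 1. □

**Theorem 9.** *Fix $p\ge1$, $\gamma>0$, $\delta\in(0,1)$ and $\theta\in(0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

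$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+(2+\theta)\sqrt{\frac{R^2/\gamma^2}{m}}+\sqrt{\frac{\Lambda}{m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}}$$

*in each of the following cases.*

*(a) $\mathcal F=\mathcal F_{\mathcal K_{\rm con}}$, where $\mathcal K$ is bounded by $R^2$ and has pseudo-dimension at most $p$, and $\Lambda=(2p/\theta)^{Cp}$.*

*(b) $\mathcal F=\mathcal F_{\mathcal K_{\rm non}}$, and $\Lambda=2^p\exp\big(C\sqrt p\,\ln^{3/2}(2p/\theta)\big)$.*

*(c) $\mathcal F=\mathcal F_{\mathcal K_{\rm non}}$, the base kernels take nonnegative values, and $\Lambda=\exp\big(C\sqrt p\,\ln^{3/2}(2p/\theta)\big)$.*

*Proof.* We verify the conditions of Lemma 5. In each case, $C^2k\ln(3k/\rho)$ is then at most the stated $\Lambda$.

(a) Theorem 4 gives (i). Take a cover at scale $\rho^4/8$. By (8), every kernel is within $m\rho^2/2$ of a member of the cover in spectral norm. Each member has at most $2/\rho^2$ eigenvalues above $m\rho^2/2$. The span of all the corresponding eigenvectors satisfies (ii), with $k=(2/\rho^2)(480/\rho^4)^p$.

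(b) Let $\mathcal K$ be the family of monomials $\prod_j\kappa_j^{a_j}$, so that $\mathcal K_{\rm non}\subseteq\mathcal K_{\rm con}$. All products below are entrywise. Write a monomial as $\kappa^s\prod_jz_j$, where $\kappa^s=\prod_j\kappa_j^{s_j}$ with $s\in\{0,1\}^p$, and $z_j$ is an even power of $\kappa_j$.

The even powers of $\kappa_j$ take values in $[0,1]$ and are ordered pointwise. The $|\cdot|_1$ distance between two of them is therefore the difference of their means. They contain an $(\epsilon/p)$-cover $Z_j$ of size at most $2p/\epsilon$. Replacing each $z_j$ by a nearby $z_j'\in Z_j$ moves the monomial by at most $\epsilon$ in $|\cdot|_1$. This gives a cover of size at most $(4p/\epsilon)^p$, which proves (i).

For (ii), take $\epsilon=\rho^4/18$. Let $\sum_{|I|\le D}b_I\prod_{j\in I}z_j$ be the polynomial of Theorem 8 for accuracy $\rho^2/3$, so that $D\le C\sqrt{p\ln(2p/\theta)}$. Its values on $\{0,1\}^p$ are bounded by $2$, so Möbius inversion gives $|b_I|\le2^{D+1}$. By (8) and the entrywise approximation, every monomial is within $2m\rho^2/3$ in spectral norm of a matrix

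$$\sum_{|I|\le D}b_I\,\kappa^s\prod_{j\in I}z_j'.\tag{9}$$

Let $G$ be the sum of $\kappa^s\prod_{j\in I}z_j'$ over all $s$, all $|I|\le D$ and all choices of $z_j'\in Z_j$ for $j\in I$. There are at most $Q=2^p(1+2p^2/\epsilon)^D$ terms. By the Schur product theorem, each is positive semidefinite, and each has trace at most $m$. Hence every matrix (9) is at most $2^{D+1}G$ in the semidefinite order.

Let $V$ be spanned by the eigenvectors of $2^{D+1}G$ with eigenvalue above $m\rho^2/3$. Then (ii) holds with

$$k=3\cdot2^{D+1}Q/\rho^2\le2^p\exp\big(C\sqrt p\,\ln^{3/2}(2p/\theta)\big).$$

(c) All powers of a nonnegative base kernel are ordered pointwise. Repeat the argument for (b) with $s=0$ and with $z_j$ an arbitrary power. This removes the factor $2^p$. □

Part (c) applies to Gaussian base kernels. Its kernel term is asymptotically far smaller than the number $2^p$ of products over subsets, although the bound covers infinitely many products. To show that the factor $2^p$ is needed in part (b), we use the following result.

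**Theorem 10** (Bourgain, 1989). *Let $q>2$. Any $N$ orthonormal functions $\varphi_i$ on a probability space, with $|\varphi_i|\le1$, have a subfamily of size at least $N^{2/q}$ on which $\|\sum_iu_i\varphi_i\|_{L_q}\le C_q\|u\|$. The constant $C_q$ depends only on $q$.*

By Hölder's inequality, that subfamily also satisfies $\mathbb E|\sum_iu_i\varphi_i|\ge c_q\|u\|$, where $c_q\in(0,1]$ depends only on $q$.

**Theorem 11.** *Let $R=1$, and fix $A>0$ and $\xi\in(0,1)$. For all sufficiently large $p$, there are $p$ base kernels bounded by $1$ and a margin $\gamma\in(0,1]$ at which $\mathcal F_{\mathcal K_{\rm non}}$ shatters at least $A/\gamma^2+2^{(1-\xi)p}$ points.*

*Proof.* On $\{\pm1\}^p$ take $\kappa_j(x,x')=x_jx_j'$. By (1), the class contains the convex hull of the parities $\chi_I(x)=\prod_{j\in I}x_j$. Choose $q>2$ with $2/q>1-\xi$, and put $r=\lceil A/c_q^2\rceil+1$.

For $z\in\{\pm1\}^{p-r}$, the functions $I\mapsto\chi_I(z)$ of a uniformly random subset $I$ are orthonormal. Let $Z$ index the subfamily given by Theorem 10, so that $|Z|\ge2^{2(p-r)/q}$.

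Consider the $r|Z|$ points $(v^i,z)$, where $z\in Z$ and $v^i\in\{\pm1\}^r$ has its only negative entry in position $i$. On these points the parities are the functions $s_i\chi_I(z)$, with $s\in\{\pm1\}^r$ and $I$ arbitrary. For every array $u$,

$$\max_{s,I}\sum_{i,z}u_{iz}s_i\chi_I(z)\ \ge\ \sum_i\mathbb E_I\Big|\sum_zu_{iz}\chi_I(z)\Big|\ \ge\ \frac{c_q}{\sqrt{|Z|}}\sum_{i,z}|u_{iz}|.$$

By separation, the points are shattered at margin $\gamma=c_q/\sqrt{|Z|}$. Their number is $r|Z|\ge A/\gamma^2+|Z|$, and $|Z|\ge2^{(1-\xi)p}$ for large $p$. □

This construction uses only $2^p$ monomials. With Lemma 4, it also shows that no choice of constants makes a bound for finite convex combinations additive in the logarithm of the number of kernels. That conclusion can also be drawn from lower bounds for boosting (Grønlund et al., 2019).

## 7 CONCLUSION

For convex combinations from a bounded family of pseudo-dimension $p$, the worst-case margin complexity is $(R/\gamma)^2+p(R/\gamma)^{2-2/p}$, up to absolute constants. This one expression accounts for both kinds of interaction discussed in the literature. The pseudo-dimension multiplies the margin term at moderate margins, and its effect fades at very small margins. Fully additive bounds exist for parameterized families and for the non-linear combinations $\mathcal K_{\rm non}$. Their optimal kernel terms are $p^{p+o(p)}$ and $2^{p+o(p)}$ respectively.

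The results are worst-case statements, and we have not optimized the absolute constants. Particular families may become additive much sooner, as Theorem 9(c) illustrates. We do not know the optimal kernel term in that case. It also remains open to find the sharp dependence on the empirical margin error, which Larsen and Schalburg (2025a) obtained for a single kernel.
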